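\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Mn}{\mathcal{M}_n(\lambda)}
\newcommand{\dkt}{d_{\mathsf{KT}}}

\title{A Short Proof of the Minimax Rates for Noisy Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy sorting model, a hidden ranking is to be recovered from unreliable
comparisons of randomly chosen pairs of items. Mao, Weed and Rigollet determined
the minimax rate of this problem in the Kendall tau distance. We give a short,
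self-contained proof of their theorem. The upper bound is a single union bound
for tests between rounded rankings, and the lower bound comes from exchanging
two items. The argument uses no packings, nets or Fano-type inequalities, and it
treats both sampling schemes and all admissible probability matrices at once.
The constants are explicit, and the estimator has no tuning parameter.
\end{abstract}

\section{Introduction}

Ranking from pairwise comparisons is a basic task in voting, sports and the
analysis of preferences. The \emph{noisy sorting model} of \citet{BM08} makes
one assumption about such data: the $n$ items have a true order, and each
comparison respects it with probability at least $\frac12+\lambda$. Suppose that
pairs are sampled at random, each of them $q$ times on average.
\citet[Theorem~1]{MWR18} showed that, in the worst case, the best estimator
misorders about
\[
\frac{n}{q\lambda^2}\wedge n^2
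\]
pairs. The difficulty is that this rate has no logarithmic factor. A union bound
over all rankings costs a factor $\log n$. Counting only the rankings within
distance $r\gg n$ of the truth still costs a factor $\log(r/n)$.

The original proof removes the logarithm by means of metric entropy. It bounds
the volume of Kendall tau balls from both sides using inversion tables, deduces
bounds on packing numbers, and maximizes the likelihood over a net. Since the
truth need not lie in the net, the analysis tracks three permutations, and a
coupling then extends it to general probability matrices. The lower bound applies
a Fano-type theorem to two different packings, one of which is built from the
sparse Varshamov--Gilbert bound.

\paragraph{Our contributions.}
We replace these steps by two observations.

For the upper bound, we test two rankings at distance $r$ against each other
\emph{after rounding their ranks to blocks of length about $r/(2n)$}. At least
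half of their disagreements survive the rounding. On the other hand, all the
rankings at distance $r$ from the truth give rise to only $e^{4n}$ distinct
tests, whatever the value of $r$. A union bound over the tests therefore loses
no logarithm.

For the lower bound, exchanging two items whose ranks differ by $h$ reverses
only $2h-1$ pairs. The data cannot reliably detect this when
$h\lesssim 1/(q\lambda^2)$. Summing over such pairs of items gives the rate.

\paragraph{Related work.}
\citet{BM08} obtained the error bound $O(n)$ for full observations and constant
$\lambda$. \citet{SBGW17} found the minimax rate, up to logarithmic factors, for
the related class of strongly stochastically transitive models, and
\citet{KSY24} studied recovery thresholds for full observations and small
$\lambda$. The closest work is that of \citet{MWR18}, to whom the theorem is
due, as is the insight that the symmetric group has local dimension of order
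$n$. We know of no simpler proof than theirs in the literature. Their paper also
analyzes a fast algorithm for a special case of the model. That is a separate
result, which we do not revisit.

Most of our tools are classical. Estimation by pairwise tests goes back to
\citet{LeC73}, and our selection rule is the one that defines the T-estimators of
\citet{Bir06}. Counting permutations through their displacements appears in
\citet{BM08}, and ordered partitions are common in ranking algorithms
\citep[e.g.,][]{CGZ22,GCV24}. The lower bound follows the principle of
\citet{Ass83}, which reduces an additive loss to two-point tests; \citet{CGZ22}
apply this principle to the Kendall tau loss in the Gaussian and
Bradley--Terry--Luce models. The ingredient that we have not seen elsewhere is
the test that rounds two rankings at the scale of their own distance, together
with Proposition~\ref{prop:round}.

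\paragraph{Organization.}
Section~\ref{sec:setup} describes the model, and Section~\ref{sec:result} states
the theorem and defines the estimator. Section~\ref{sec:round} contains the one
combinatorial fact that we need. The proof is completed in
Section~\ref{sec:proof}, and Section~\ref{sec:dis} closes with some remarks.

\paragraph{Notation.}
Throughout, $n\ge2$, and $\Sn$ is the group of permutations of
$[n]=\{1,\dots,n\}$. We write $a\wedge b$ for $\min(a,b)$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend at most on
the constants $c$ and $C$ of Theorem~\ref{thm:minimax}.

\section{Problem formulation}\label{sec:setup}

Item $i\in[n]$ has an unknown rank $\pi^*(i)$, where $\pi^*\in\Sn$ and a higher
rank means a stronger item. For $\lambda\in(0,\frac12)$, put
\[
\Mn=\big\{M\in[0,1]^{n\times n}: M_{k,l}+M_{l,k}=1 \text{ for all } k,l,\quad
M_{k,l}\ge\tfrac12+\lambda \text{ for } k>l\big\}.
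\]
A comparison of $i$ and $j$ is won by $i$ with probability
$M_{\pi^*(i),\pi^*(j)}$, for an unknown $M\in\Mn$. We denote by $M^*$ the matrix
in $\Mn$ with $M^*_{k,l}=\frac12+\lambda$ for all $k>l$.

\subsection{Sampling models}

The pairs to be compared are chosen in one of two ways.
\begin{itemize}
\item[$(O_1)$] \emph{Without replacement.} Independently of the others, each
pair is compared once with probability $p\in(0,1]$, and otherwise not at all.
We set $q=p$.
\item[$(O_2)$] \emph{With replacement.} There are $N\ge1$ comparisons, whose
pairs are independent and uniformly distributed. We set $q=N/\binom n2$.
\end{itemize}
Given the chosen pairs, the outcomes are independent. Let $A_{i,j}$ count the
wins of $i$ over $j$. We write $\p_{\pi^*,M}$ and $\E_{\pi^*,M}$ for the law of
the data and the corresponding expectation. Apart from its independence of
$(\pi^*,M)$, we use only one property of the sampling, which both models share:
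\begin{equation}\label{eq:binomial}
\begin{gathered}
\text{for a fixed set $D$ of pairs, the number $N_D$ of comparisons}\\
\text{made on pairs in $D$ is binomial with mean $q|D|$.}
\end{gathered}
\end{equation}

\subsection{Measures of performance}

A pair of items is \emph{discordant} for $\pi,\sigma\in\Sn$ if they order it
differently. The Kendall tau distance $\dkt(\pi,\sigma)$ is the number of
discordant pairs. The rank of an item is one plus the number of items below it,
so $|\pi(i)-\sigma(i)|$ is at most the number of discordant pairs containing
$i$. Summing over $i$ gives the easy half of an inequality of \citet{DG77}:
\begin{equation}\label{eq:footrule}
\|\pi-\sigma\|_1=\sum_{i=1}^n|\pi(i)-\sigma(i)|\le2\,\dkt(\pi,\sigma).
\end{equation}

\section{Main results}\label{sec:result}

\subsection{Minimax rates of noisy sorting}

\begin{theorem}[\citealp{MWR18}]\label{thm:minimax}
Fix constants $c,C>0$ and let $\lambda\in(0,\frac12-c]$. For the lower bound in
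model $(O_2)$, suppose that $N\lambda^2\le Cn^2$. Then
\[
\min_{\tilde\pi}\max_{\substack{\pi^*\in\Sn\\ M\in\Mn}}
\E_{\pi^*,M}\big[\dkt(\tilde\pi,\pi^*)\big]\asymp
\begin{cases}
\dfrac{n}{p\lambda^2}\wedge n^2 & \text{in model $(O_1)$,}\\[2.5ex]
\dfrac{n^3}{N\lambda^2}\wedge n^2 & \text{in model $(O_2)$,}
\end{cases}
\]
where $\tilde\pi$ ranges over all estimators with values in $\Sn$.
\end{theorem}

The condition on $N$ gives nothing away. \citet{MWR18} leave it implicit in
their Theorem~1, since they have in mind $N\le\binom n2$. The lower bound that
they prove in their Section~6.1 assumes $N\log\frac1{1-2\lambda}\le Cn^2$, which
is more restrictive. Moreover, the displayed rate is false when
$N\lambda^2/n^2\to\infty$, as we check in Section~\ref{sec:dis}.

We also recover the refinements given in that paper.
Theorems~\ref{thm:upper} and~\ref{thm:lower} below allow every
$\lambda\in(0,\frac12)$ and give bounds in probability as well as in
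expectation, and the proof applies unchanged to the semi-random model.

\subsection{Sorting by rounded tests}

For $\pi\in\Sn$ and a positive integer $b$, define the \emph{rounded ranks}
$\pi_b(i)=\lceil\pi(i)/b\rceil$. For distinct $\pi,\sigma\in\Sn$, let
\begin{equation}\label{eq:D}
D(\pi,\sigma)=\big\{(i,j):\pi_b(i)>\pi_b(j),\ \sigma_b(i)<\sigma_b(j)\big\},
\qquad\text{where } b=\Big\lceil\frac{\dkt(\pi,\sigma)}{2n}\Big\rceil .
\end{equation}
These are the discordant pairs that survive the rounding. Say that $\sigma$
\emph{challenges} $\pi$ if it agrees with at least half of the comparisons made
on these pairs, that is, if
\[
\sum_{(i,j)\in D(\pi,\sigma)}(A_{i,j}-A_{j,i})\le0 .
\]
Interchanging $\pi$ and $\sigma$ leaves $b$ unchanged and changes the sign of
this sum. Hence, of any two distinct permutations, at least one challenges the
other. Our estimator is a permutation whose farthest challenger is as close as
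possible:
\begin{equation}\label{eq:estimator}
\hat\pi\in\operatorname*{argmin}_{\pi\in\Sn}R(\pi),\qquad
R(\pi)=\max\{\dkt(\pi,\sigma):\sigma\text{ challenges }\pi\},
\end{equation}
with $R(\pi)=0$ if $\pi$ has no challenger. Like the sieve estimator of
\citet{MWR18}, it is defined by an exhaustive search. Unlike that estimator, it
does not involve $\lambda$, $p$ or $N$.

\section{The symmetric group and rounding}\label{sec:round}

The following proposition takes the place of all entropy estimates.

\begin{proposition}\label{prop:round}
Fix $\pi\in\Sn$ and an integer $r\ge1$. As $\sigma$ ranges over the permutations
with $\dkt(\pi,\sigma)=r$, the set $D(\pi,\sigma)$ takes at most $e^{4n}$
values, and each of them has at least $r/2$ elements.
\end{proposition}

\begin{proof}
All these $\sigma$ have the same $b=\lceil r/(2n)\rceil$, which satisfies
$2n(b-1)<r\le2nb$.

An item shares its rounded rank with at most $b-1$ others, so each of $\pi_b$
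and $\sigma_b$ ties at most $n(b-1)/2$ pairs. A discordant pair tied by neither
contributes an element to $D(\pi,\sigma)$. Hence
$|D(\pi,\sigma)|\ge r-n(b-1)\ge r/2$.

Next, $D(\pi,\sigma)$ is determined by the vector $v=\sigma_b-\pi_b\in\Z^n$.
Since $|\lceil x\rceil-\lceil y\rceil|\le|x-y|+1$,
inequality~\eqref{eq:footrule} gives
\[
\|v\|_1\le\frac{\|\sigma-\pi\|_1}{b}+n\le\frac{2r}{b}+n\le5n .
\]
There are $\binom{6n}{n}$ vectors of $n$ nonnegative integers with sum at most
$5n$. Allowing for signs, there are at most
$2^n\binom{6n}{n}\le(12e)^n\le e^{4n}$ possibilities for $v$.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

We begin with the standard bounds on the error of a single test
\citep[cf.][Chapter~2]{Tsy09}. They involve the quantities
\[
\theta=q\lambda^2\qquad\text{and}\qquad\kappa=q\log\frac1{1-4\lambda^2}.
\]
We abbreviate $\p_{\pi,M^*}$ and $\E_{\pi,M^*}$ to $\p_\pi$ and $\E_\pi$.

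\begin{lemma}\label{lem:test}
The following hold in both sampling models.
\begin{enumerate}
\item[(a)] Let $M\in\Mn$, and let $D$ be a fixed set of pairs $(i,j)$ with
$\pi^*(i)>\pi^*(j)$. Then $S=\sum_{(i,j)\in D}(A_{i,j}-A_{j,i})$ satisfies
$\p_{\pi^*,M}(S\le0)\le e^{-2\theta|D|}$.
\item[(b)] For all $\pi,\sigma\in\Sn$ and every event $\cE$, we have
$\p_\pi(\cE)+\p_\sigma(\cE^c)\ge\frac12e^{-\kappa\,\dkt(\pi,\sigma)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the chosen pairs, $S$ is a sum of $N_D$ independent signs, each equal
to $+1$ with probability at least $\frac12+\lambda$. With
$z=\sqrt{(1-2\lambda)/(1+2\lambda)}<1$, such a sign $\xi$ satisfies
\[
\E[z^\xi]\le(\tfrac12+\lambda)z+(\tfrac12-\lambda)z^{-1}
=\sqrt{1-4\lambda^2}\le1-2\lambda^2 .
\]
A binomial variable $X$ with parameters $(m,s)$ has
$\E[(1-t)^X]=(1-st)^m\le e^{-t\,\E[X]}$ for $t\in(0,1)$. By Markov's inequality
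and~\eqref{eq:binomial},
\[
\p(S\le0)\le\E[z^S]\le\E\big[(1-2\lambda^2)^{N_D}\big]\le e^{-2\theta|D|}.
\]

(b) Let $D$ be the set of discordant pairs, and let $x$ range over the possible
records of chosen pairs and outcomes. The chosen pairs have the same law under
$\p_\pi$ and $\p_\sigma$. In the sum below, sum first over the outcomes. Each
comparison on a pair in $D$ gives a factor
$2\sqrt{(\frac12+\lambda)(\frac12-\lambda)}=\sqrt{1-4\lambda^2}$, and every
other comparison gives a factor $1$. By Jensen's inequality
and~\eqref{eq:binomial},
\[
\sum_x\sqrt{\p_\pi(x)\p_\sigma(x)}=\E\big[(1-4\lambda^2)^{N_D/2}\big]
\ge e^{-\kappa|D|/2}.
\]
By the Cauchy--Schwarz inequality, the square of the left side is at most
\[
\sum_x\max\{\p_\pi(x),\p_\sigma(x)\}\cdot\sum_x\min\{\p_\pi(x),\p_\sigma(x)\}
\le2\big(\p_\pi(\cE)+\p_\sigma(\cE^c)\big).\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
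In both sampling models, for all $\lambda\in(0,\frac12)$, $\pi^*\in\Sn$ and
$M\in\Mn$, the estimator~\eqref{eq:estimator} satisfies
\[
\E_{\pi^*,M}\big[\dkt(\hat\pi,\pi^*)\big]\le\frac{7n}{\theta}
\qquad\text{and}\qquad
\p_{\pi^*,M}\Big(\dkt(\hat\pi,\pi^*)>\frac{6n}{\theta}\Big)\le e^{-n}.
\]
\end{theorem}

\begin{proof}
If $\hat\pi\ne\pi^*$, then one of the two challenges the other. So in all cases
\begin{equation}\label{eq:basic}
\dkt(\hat\pi,\pi^*)\le\max\{R(\hat\pi),R(\pi^*)\}=R(\pi^*).
\end{equation}
If $R(\pi^*)=r\ge1$, then some $\sigma$ at distance $r$ challenges $\pi^*$.
Whether it does so depends on $\sigma$ only through the nonrandom set
$D(\pi^*,\sigma)$, whose elements $(i,j)$ all satisfy $\pi^*(i)>\pi^*(j)$. By
Proposition~\ref{prop:round} and Lemma~\ref{lem:test}(a), a union bound over
these sets gives
\[
\p\big(R(\pi^*)=r\big)\le e^{4n-\theta r}.
\]
Let $r_0=6n/\theta$. For $r>r_0$ we have $e^{4n-\theta r}\le e^{-2n}$, and also
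$re^{4n-\theta r}\le r_0e^{-2n}$, because $re^{-\theta r}$ decreases for
$r\ge1/\theta$. There are at most $\binom n2\le e^n$ possible values of $r$.
Therefore $\p(R(\pi^*)>r_0)\le e^{-n}$ and
$\E[R(\pi^*)]\le r_0(1+e^{-n})\le7n/\theta$.
\end{proof}

In the \emph{semi-random} model, an adversary may overturn any comparisons won
by the weaker item. This creates no new challenger of $\pi^*$, so it cannot
increase $R(\pi^*)$. As~\eqref{eq:basic} holds for any data,
Theorem~\ref{thm:upper} remains valid. Lower bounds carry over as well, since
the adversary may do nothing.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $\lambda\in(0,\frac12)$, $\delta=\frac14e^{-\kappa-2}$ and
$\psi=\frac14\big(\frac n\kappa\wedge n^2\big)$. In both sampling models, every
estimator $\tilde\pi$ satisfies
\[
\max_{\pi\in\Sn}\E_\pi\big[\dkt(\tilde\pi,\pi)\big]\ge\delta\psi
\qquad\text{and}\qquad
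\max_{\pi\in\Sn}\p_\pi\Big(\dkt(\tilde\pi,\pi)\ge\frac{\delta\psi}2\Big)
\ge\frac\delta2 .
\]
\end{theorem}

\begin{proof}
Let $m=\lceil1/\kappa\rceil\wedge(n-1)$, and let $\cK$ be the set of pairs of
ranks $k<l$ with $l-k\le m$. Then $|\cK|=\sum_{h=1}^m(n-h)\ge mn/2\ge\psi$.

Fix $(k,l)\in\cK$. Let $\cE_{k,l}(\pi)$ be the event that $\tilde\pi$ places item
$\pi^{-1}(k)$ above item $\pi^{-1}(l)$, and let $\pi'$ be obtained from $\pi$ by
exchanging the ranks of these two items. Then $\cE_{k,l}(\pi')$ is the complement
of $\cE_{k,l}(\pi)$, and $\dkt(\pi,\pi')=2(l-k)-1\le1+2/\kappa$.
Lemma~\ref{lem:test}(b) yields
\[
\p_\pi\big(\cE_{k,l}(\pi)\big)+\p_{\pi'}\big(\cE_{k,l}(\pi')\big)\ge2\delta .
\]
Now draw $\pi$ uniformly from $\Sn$, and then draw the data from $\p_\pi$. Since
$\pi'$ is also uniform, averaging the last display shows that $\cE_{k,l}(\pi)$
has probability at least $\delta$.

Let $L$ be the number of $(k,l)\in\cK$ for which $\cE_{k,l}(\pi)$ occurs. Then
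$\E[L]\ge\delta|\cK|$. As $L\le|\cK|$, this also forces
$\p(L\ge\delta|\cK|/2)\ge\delta/2$. Both claims follow, because
$\dkt(\tilde\pi,\pi)\ge L$ and a maximum over $\pi$ is at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
In both models the asserted rate is of order $(n/\theta)\wedge n^2$. The upper
bound follows from Theorem~\ref{thm:upper} and $\dkt\le n^2$. For the lower
bound, note that $1-4\lambda^2\ge2c$, whence
$\kappa\le4\theta/(1-4\lambda^2)\le2\theta/c$. Also, $\theta\le1/4$ in model
$(O_1)$ and $\theta\le4C$ in model $(O_2)$. Thus $\delta\gtrsim1$ and
$\psi\gtrsim(n/\theta)\wedge n^2$, and Theorem~\ref{thm:lower} completes the
proof.
\end{proof}

\section{Discussion and open problems}\label{sec:dis}

The condition $N\lambda^2\lesssim n^2$ in Theorem~\ref{thm:minimax} says that
$\theta$ is bounded, and it cannot be dropped. Indeed, by
Proposition~\ref{prop:round} and Lemma~\ref{lem:test}(a), a given
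$\sigma\neq\pi^*$ challenges $\pi^*$ with probability at most
$e^{-\theta\dkt(\sigma,\pi^*)}$. Together with~\eqref{eq:footrule}, this gives
\[
\E\big[e^{\theta R(\pi^*)/2}\big]
\le\sum_{\sigma\in\Sn}e^{-\theta\dkt(\sigma,\pi^*)/2}
\le\sum_{v\in\Z^n}e^{-\theta\|v\|_1/4}
=\Big(1+\frac2{e^{\theta/4}-1}\Big)^n .
\]
By Jensen's inequality and~\eqref{eq:basic}, the risk of $\hat\pi$ is at most
$\frac n\theta\cdot\frac4{e^{\theta/4}-1}$, which is $o(n/\theta)$ as
$\theta\to\infty$. So the proof above covers the whole range of $N$ in which the
stated rate is correct. \citet{CGZ22} found a similar passage from polynomial to
exponential rates in parametric models.

Our argument leaves two questions untouched. It does not analyze the maximum
likelihood estimator over all of $\Sn$, whose tests use every discordant pair.
It also does not decide whether the exact rate can be attained in polynomial
time, uniformly over $\lambda$, $q$ and $M\in\Mn$.

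\end{document}
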